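\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Large deviation rate of unfrustrated Erd\H{o}s-R\'enyi graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The close packing of the hard-core model on a graph is a sum of local optima, taken over disjoint edges and vertices, exactly when the graph has the K\"onig-Egerv\'ary property. For every fixed mean degree $\gamma$, we compute the exponential rate of the probability that an Erd\H{o}s-R\'enyi graph is unfrustrated in this sense. The rate has an elementary parametric form. It vanishes for $\gamma\leq e$ and is of order $(\gamma-e)^{5/2}$ just above $e$. It is smaller there than the rate inferred from the terminal negative complexity, and larger when $\gamma$ is large. Above $e$, we also obtain the close-packing density of these rare graphs and the rate at a fixed number of edges. The proof rests on an exact renewal equation.
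\end{abstract}

\section{Introduction}

In the hard-core model, particles are placed on the vertices of a graph so that no two are adjacent. A typical random graph of large mean degree is {\it frustrated}: its densest packing cannot be assembled from locally densest ones. Rivoire \cite{Rivoire04} proposed that the probability of an unfrustrated sample of size $N$ behaves as $e^{N\Sigma_\infty}$, where $\Sigma_\infty<0$ is the terminal value of the complexity given by the one-step replica symmetry breaking cavity method. He confirmed this on random regular graphs, where the unfrustrated samples are the bipartite graphs. For Erd\H{o}s-R\'enyi graphs of mean degree $\gamma$, he inferred that frustration is typically absent for $\gamma\leq e$, and that beyond $e$ the exponent is Zhou's value \cite{Zhou03},
\begin{equation}\label{eq:zhou}
\Sigma_\infty=-\frac{\pi^2(\ln\gamma-1)^2}{16\gamma}.
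\end{equation}

Ref.~\cite{Rivoire04} identifies the event in question with bipartiteness in this ensemble too. However, odd cycles are present with high probability as soon as $\gamma>1$ \cite{ErdosRenyi60}, and on an irregular graph an odd cycle need not frustrate the model. The notion which extends to all graphs is the {\it K\"onig-Egerv\'ary property} \cite{Deming79,Sterboul79}, the equality of the vertex cover number and the matching number. It does single out the value $e$. For $\gamma\leq e$, leaf removal shows that the two numbers typically differ by $o(N)$ \cite{KarpSipser81,AronsonFrieze98,BauerGolinelli01}. Replica calculations and simulations place at $e$ both the breaking of replica symmetry \cite{WeigtHartmann00} and the failure of linear programming \cite{TakabeHukushima13}.

We ask how likely an Erd\H{o}s-R\'enyi graph is to have this property, and answer the question at exponential order for every fixed $\gamma$. The answer, Eq.~(\ref{eq:rate}), has a singularity with exponent $5/2$ at $\gamma=e$. It shows that Eq.~(\ref{eq:zhou}) is neither an upper nor a lower bound on the true exponent.

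We know of no earlier determination of this rate. A first moment bound on packings of density $1/2$ shows that it is at least $\gamma/8-\ln2$. This already excludes Eq.~(\ref{eq:zhou}) at large $\gamma$, but says nothing below $\gamma\simeq5.55$. Large deviations of the vertex cover number alone have been treated heuristically \cite{Rivoire05}, and rare instances for its linear relaxation have been sampled numerically \cite{TakabeHartmann18}. A random process constrained to keep the property is analyzed in Ref.~\cite{Kamcev19}, but it defines a different measure. Exact generating functions are known for the related family of satisfiable 2-{\sc sat} formulae \cite{Dovgal21}, and we borrow one identity from that work. The difficulty here is that the property is not monotone, and that counting its certificates (a packing and a matching) can overcount the graphs exponentially.

Sec.~\ref{sec:result} defines unfrustrated graphs and states the result. Sec.~\ref{sec:comb} reduces their enumeration to a renewal equation, whose large deviations are found in Sec.~\ref{sec:renewal}. The resulting variational problem is solved in Sec.~\ref{sec:rate}. Graphs with a unique perfect matching, which enter the decomposition, are counted in the appendix.

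\section{Unfrustrated graphs and their probability}\label{sec:result}

Let $G$ be a graph on $N$ vertices. Write $\alpha(G)$ for the largest number of particles it can carry (its independence number), and $\nu(G)$ for the size of a maximum matching. A matching cuts the vertex set into edges and single vertices, each of which holds at most one particle. Hence $\alpha\leq N-\nu$. We call $G$ {\it unfrustrated} when all these local optima can be reached at once, that is, when
\begin{equation}
\alpha(G)+\nu(G)=N.
\end{equation}
This is the K\"onig-Egerv\'ary property. In such a graph, every maximum matching matches the complement of every maximum independent set into that set, because each of its $N-\alpha$ edges meets the complement.

For regular graphs of positive degree, the definition agrees with that of Ref.~\cite{Rivoire04}. Indeed $\alpha\geq N/2$ forces such a graph to be bipartite, and bipartite graphs are unfrustrated by K\"onig's theorem. In general, $G$ is unfrustrated if and only if fractional occupations $x_i\in[0,1]$, with $x_i+x_j\leq1$ on edges, cannot give a total above $\alpha$. In one direction, the total is at most $N-\nu$. In the other, if $G$ is frustrated and $J$ is a maximum independent set, Hall's theorem gives a set $S$ outside $J$ with fewer than $|S|$ neighbors in $J$. Putting $x_i=1/2$ on $S$ and on these neighbors then improves on $J$.

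Let $P(N,p)$ be the probability that the random graph $G(N,p)$ is unfrustrated. For $\theta\geq0$, define
\begin{equation}\label{eq:param}
\begin{aligned}
w&=\frac{\theta}{\sinh\theta}, & z&=w\exp\left(2\theta+we^{-2\theta}\right),\\
\gamma&=z-4\theta(\cosh\theta-1),\qquad & \sigma&=2\theta^2\left(1+2e^{-\theta}-e^{-2\theta}\right)\tanh\frac{\theta}{2},
\end{aligned}
\end{equation}
with $w=1$ at $\theta=0$.

\begin{theorem}
The functions $\gamma$ and $c=\gamma-2\sigma/\gamma$ of $\theta$ are increasing bijections from $[0,\infty)$ onto $[e,\infty)$, and the following holds.

(i) For every fixed $\gamma>0$, the limit $I(\gamma)=-\lim_{N\to\infty}N^{-1}\ln P(N,\gamma/N)$ exists. It is zero for $\gamma\leq e$, and for $\gamma>e$ it equals
\begin{equation}\label{eq:rate}
I(\gamma)=\ln\frac{z}{\gamma}-\frac{\sigma}{\gamma}>0.
\end{equation}

(ii) One has $I(\gamma)=\gamma/8-\ln2+o(1)$ as $\gamma\to\infty$, and
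\[
I(\gamma)\sim\frac{4}{3e}\left(\frac{3(\gamma-e)}{5e}\right)^{5/2}\qquad(\gamma\downarrow e).
\]

(iii) For $\gamma>e$, if $G(N,\gamma/N)$ is conditioned to be unfrustrated, its close-packing density $\alpha/N$ converges in probability to
\[
\rho=\frac{2\theta+we^{-2\theta}+w^2/2}{\gamma}.
\]

(iv) If $2M/N\to c>e$, the fraction of unfrustrated graphs among the labelled graphs with $N$ vertices and $M$ edges is $\exp[-N\tilde I(c)+o(N)]$, where
\[
\tilde I(c)=I(\gamma)-\frac{\gamma-c}{2}+\frac c2\ln\frac{\gamma}{c}.
\]
\end{theorem}

By (ii), $I<-\Sigma_\infty$ just above $e$, whereas $I>-\Sigma_\infty$ for large $\gamma$. Some values are given below.
\begin{center}
\begin{tabular}{ccccc}
$\theta$ & $\gamma$ & $I(\gamma)$ & $-\Sigma_\infty$ & $\rho$\\ \hline
0.5 & 3.457 & 0.0059 & 0.0103 & 0.5245\\
1 & 4.883 & 0.0651 & 0.0433 & 0.5074\\
2 & 8.316 & 0.3792 & 0.0927 & 0.5005
\end{tabular}
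\end{center}

\section{A combinatorial approach}\label{sec:comb}

It is convenient to let the number of vertices fluctuate. For $0<p\leq1/2$, $q=1-p$ and a free parameter $z>0$, set
\begin{equation}
\Xi(z)=\sum_{N\geq0}\frac{(z/p)^N}{N!}P(N,p).
\end{equation}
Unless stated otherwise, limits are taken as $p\to0$ at fixed $z$. We write
\[
\kappa_0(s)=s-1-\ln s,\qquad \kappa(s)=\kappa_0(\min(s,1)).
\]
The tree function $T(y)=\sum_{j\geq1}j^{j-1}y^j/j!$ satisfies $T(se^{-s})=s$ for $0\leq s\leq1$.

We shall use the following standard {\it tilting argument}. Suppose that $a_n=a_n(p)\geq0$, and that $p\ln\sum_na_ne^{tn}\to\Lambda(t)$ for $t$ near $t_0$, with $\Lambda$ finite and differentiable at $t_0$. Then there are indices $n=n(p)$ such that
\begin{equation}\label{eq:tilt}
pn\to\Lambda'(t_0),\qquad p\ln\left(a_ne^{t_0n}\right)\to\Lambda(t_0).
\end{equation}
Indeed, Chernoff's bound shows that the terms with $|pn-\Lambda'(t_0)|>\varepsilon$ make a negligible contribution at $t_0$, and only $O(1/p)$ terms remain.

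\subsection{Decomposition of unfrustrated graphs}

Consider a bipartite graph with sides $(U,C)$, and let $\partial S$ be the set of neighbors of $S\subset C$. We call the graph {\it Hall} if $|\partial S|\geq|S|$ for all $S$, and {\it strict} if $|\partial S|>|S|$ for all nonempty $S$. We call it {\it thick} if every vertex of $C$ has degree at least two. A strict graph is thick and Hall. Let $\mathcal R$ be the class of unfrustrated graphs with exactly one perfect matching, including the graph with no vertices.

A {\it splitting} of $G$ is a partition $(U,C,F)$ of its vertices such that $U$ is independent, no edge joins $U$ to $F$, the edges between $U$ and $C$ form a thick Hall graph, and the graph induced on $F$ is in $\mathcal R$. Edges within $C$ and between $C$ and $F$ are unconstrained. The splitting is {\it strict} if its bipartite graph is strict. A strict splitting is a case of the Gallai-Edmonds decomposition \cite{LovaszPlummer86}.

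\begin{lemma}\label{lem:split}
A graph is unfrustrated if and only if it has a splitting, and then $\alpha=|U|+|F|/2$. A graph has at most one strict splitting.
\end{lemma}

\begin{proof}
Given a splitting, let $F_1$ be an independent half of $F$. Then $U\cup F_1$ is independent, and there is a matching of size $|C|+|F|/2$. The two sizes add up to $N$, so both are maximum and the graph is unfrustrated.

Conversely, let $G$ be unfrustrated. Take a maximum independent set $J$ and a matching of its complement into $J$. Start with $U=J$, with $C$ its complement, and with $F$ empty. As long as some vertex of $C$ has no neighbor in $U$ other than its partner, move both to $F$. At the end, $(U,C)$ is thick and Hall, and no edge joins $U$ to $F$. The set $F\cap J$ is an independent half of $F$, so any perfect matching of $F$ matches $F\setminus J$ onto it. The $i$-th vertex removed from $C$ has all its neighbors in $J$ among the first $i$ vertices removed from $U$. Hence this perfect matching is unique.

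Finally, take a strict splitting. A maximum matching matches $C\cup(F\setminus F_1)$ into $U\cup F_1$, and so matches $F\setminus F_1$ onto $F_1$. It therefore covers $C\cup F$. By strictness and Hall's theorem, each vertex of $U$ is missed by some maximum matching. This determines $U$, and $C$ is the set of its neighbors.
\end{proof}

For a random bipartite graph with $|U|=n$, $|C|=l$ and edge probability $p$, let $Q(n,l)$ be the probability of being strict. Let $Q^H(n,l)$ be that of being thick and Hall, and $Q^0(n,l)$ that of being thick. Let $Y_k$ be the probability that $G(2k,p)\in\mathcal R$. Define
\begin{equation}\label{eq:W}
W_n=\frac{q^{-n^2/2}}{n!\,(epz)^n}\sum_{l\geq0}\frac{(z/p)^l}{l!}Q(n,l),\qquad
R_k=\frac{q^{-k(k-1)}Y_k}{(2k)!\,(ep^2)^k},
\end{equation}
and define $W^H_n$ and $W_n^0$ in the same way from $Q^H$ and $Q^0$. Thus $W_n\leq W_n^H\leq W_n^0$.

The four conditions defining a splitting concern disjoint sets of pairs of vertices. With $|U|=n$ and $|F|=2k$, the first two hold with probability $q^{n(n-1)/2+2nk}$. Lemma~\ref{lem:split} then gives
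\begin{equation}\label{eq:sandwich}
\sum_{n,k}W_nR_kB_{n,k}\leq\Xi(z)\leq\sum_{n,k}W^H_nR_kB_{n,k},
\end{equation}
where $B_{n,k}=(ez^2)^{n+k}q^{(n+k)^2-n/2-k}$. The factor $R_k$ is described by the next lemma, proved in the appendix.

\begin{lemma}\label{lem:R}
Uniformly for bounded $pk$, one has $p\ln R_k\leq\frac12\int_0^{2pk}\kappa+o(1)$. For each $f\in(0,1)$, there are $k=k(p)$ with $2pk\to f$ and $p\ln R_k\to\frac12\int_0^f\kappa$.
\end{lemma}

\subsection{A renewal equation}

The normalization in Eq.~(\ref{eq:W}) is chosen to produce convolutions. Set $s_n=zpnq^n$, so that $s_n\leq z$, and
\[
t_j=\frac{Q(j,j-1)\,q^{-j(j-2)/2}}{(j-1)!^2\,p^{2j-2}e^j},\qquad
h_j=\frac{Q^H(j,j)\,q^{-j^2/2}}{j!^2\,p^{2j}e^j},\qquad
\beta_j=\frac{j^{j-1}}{j!\,e^j}.
\]
It will be essential that $t_j$ and $h_j$ {\it do not depend on $z$}.

\begin{lemma}\label{lem:renewal}
One has $W_0=1$ and
\begin{equation}\label{eq:renewal}
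s_nW_n=\sum_{j=1}^nt_jW_{n-j},\qquad W_n^H=\sum_{j=0}^nh_jW_{n-j}.
\end{equation}
Moreover, $\beta_jq^{j^2}\leq t_j\leq\beta_jq^{-j^2/2}$.
\end{lemma}

\begin{proof}
We first recall the Dulmage-Mendelsohn decomposition \cite{LovaszPlummer86}. In a Hall graph, there is a unique pair $U'\subset U$, $C'\subset C$ such that $|U'|=|C'|$, $\partial C'\subset U'$, and $(U\setminus U',C\setminus C')$ is strict. For existence, take $C'$ maximal with $|\partial C'|=|C'|$, and $U'=\partial C'$. For uniqueness, note that any such pair satisfies
\begin{equation}\label{eq:DM}
|\partial S|\geq|\partial(S\cap C')|+|\partial(S\setminus C')\setminus U'|.
\end{equation}
The right side exceeds $|S|$ unless $S\subset C'$, so $C'$ is the largest set with $|\partial C'|=|C'|$.

By Eq.~(\ref{eq:DM}), a graph having such a pair is thick and Hall exactly when $(U',C')$ is. The edges between $U'$ and $C\setminus C'$ are free, so
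\[
Q^H(n,l)=\sum_j\binom nj\binom lj Q^H(j,j)\,q^{j(n-j)}Q(n-j,l-j).
\]
Next fix $v\in U$. If a graph is strict, it remains Hall after deleting $v$, and for the resulting pair the graph $(U'\cup\{v\},C')$ is strict. Conversely, such a pair makes the whole graph strict, by Eq.~(\ref{eq:DM}) with $U'\cup\{v\}$ in place of $U'$. Hence
\[
Q(n,l)=\sum_j\binom{n-1}{j-1}\binom{l}{j-1}Q(j,j-1)\,q^{(j-1)(n-j)}Q(n-j,l-j+1).
\]
Inserting these two identities in Eq.~(\ref{eq:W}) gives Eq.~(\ref{eq:renewal}).

For the bounds, we use a case of a theorem of Lov\'asz \cite{LovaszPlummer86}: a graph with $|U|=j$ and $|C|=j-1$ is strict if and only if it has a spanning tree in which every vertex of $C$ has degree two. Such a tree is strict because a nonempty forest has more vertices than edges. Conversely, match $C$ onto $U\setminus\{v\}$. Grow a tree from $v$ by repeatedly adding an adjacent vertex of $C$ together with its partner. An unreached set $S\subset C$ would have $|\partial S|\leq|S|$, so the tree spans.

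By Cayley's formula there are $j^{j-2}(j-1)!$ such trees, each with $2j-2$ edges. The union bound gives the upper bound on $t_j$. The event that the graph equals one of these trees gives the lower bound.
\end{proof}

\section{Large deviations of the renewal equation}\label{sec:renewal}

Iterating Eq.~(\ref{eq:renewal}) expresses $W_n$ as a sum over increasing paths from $0$ to $n$, in which a step of length $j$ ending at $i$ has weight $t_j/s_i$. Short steps will be governed by trees. Steps of length of order $1/p$ require a separate argument. We write
\[
m(x)=\kappa(zxe^{-x}),\qquad m_0(x)=\kappa_0(zxe^{-x}).
\]
Both functions are continuous on $(0,\infty)$ and integrable at $0$.

\subsection{Short steps}

Since $e^{-1-\kappa(s)}=se^{-s}$ for $s\leq1$, we have
\begin{equation}\label{eq:borel}
\sum_{j\geq1}\beta_je^{-j\kappa(s)}=\min(s,1).
\end{equation}
Also $\sum_j\beta_je^{\delta j}=\infty$ for every $\delta>0$, by Stirling's formula.

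\begin{lemma}\label{lem:short}
(a) If $pn\to x>0$, then $\liminf p\ln W_n\geq\int_0^xm$.

(b) Given $X,\varepsilon>0$, there is $r_0$ such that the following holds for small $p$ and all $n\leq X/p$. For some union $E\subset[0,pn]$ of $r\leq r_0$ disjoint intervals, of lengths $pj_1,\dots,pj_r$,
\begin{equation}\label{eq:path}
p\ln W_n\leq\int_{[0,pn]\setminus E}m+p\sum_{i=1}^r\ln t_{j_i}+\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
(a) Fix $0<\delta<x$. For each $y>0$, the series $\sum_j\beta_je^{-j(m(y)-\delta)}$ exceeds $zye^{-y}$. This follows from Eq.~(\ref{eq:borel}) if $m(y)>0$, and from divergence otherwise. By compactness, some partial sum over $j\leq j_0$ already exceeds $zye^{-y}$ on all of $[\delta,x+1]$.

Put $V_i=\exp[p^{-1}\int_0^{pi}(m-\delta)]$. Since $t_j\to\beta_j$, for small $p$ we get $s_iV_i\leq\sum_{j\leq j_0}t_jV_{i-j}$ whenever $\delta\leq pi\leq x+1$. Induction in Eq.~(\ref{eq:renewal}) yields
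\[
W_n/V_n\geq\min_{i<\delta/p}W_i/V_i.
\]
Steps of length one give $W_i\geq(t_1/z)^i$. The minimum is thus at least $\exp[-p^{-1}(O(\delta)+\int_0^\delta m)]$. Let $\delta\to0$.

(b) Fix $\delta\in(0,1)$, and call a step {\it long} if its length exceeds $\delta/p$. The other steps satisfy $t_j\leq\beta_je^{\delta j}$, by Lemma~\ref{lem:renewal} and $-\ln q\leq2p$. Put
\[
b_i=\delta+\max\{\kappa(s_{i'}):i\leq i'\leq i+\delta/p\}.
\]
By Eq.~(\ref{eq:borel}), for every $i\geq1$,
\[
\sum_{j\leq\min(i,\delta/p)}t_j\,e^{-(b_{i-j+1}+\dots+b_i)}\leq\sum_j\beta_je^{-j\kappa(s_i)}\leq s_i.
\]
By induction on $n_2$, the paths from $n_1$ to $n_2$ with no long step therefore have total weight at most $\exp\sum_{n_1<i\leq n_2}b_i$.

On $(0,X]$, the function $y\mapsto b_{\lceil y/p\rceil}$ is bounded by $O(1)+|\ln y|$. As $p\to0$ it tends to $\delta+\max_{[y,y+\delta]}m$, which tends to $m(y)$ as $\delta\to0$. We may thus choose $\delta$ so that it lies within $\varepsilon/2$ of $m$ in $L^1[0,X]$ for small $p$.

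A path has at most $r_0=X/\delta$ long steps. The number of ways to place them, and the product of their factors $1/s_i$, are bounded by a fixed power of $1/p$. Taking the placement of largest total weight gives Eq.~(\ref{eq:path}).
\end{proof}

\subsection{Long steps}

We do not count the graphs that make up a long step directly. Instead, we compare $W_n$ with the explicit quantity $W_n^0$, at a value of $z$ adapted to the length of the step.

\begin{lemma}\label{lem:W0}
If $pn\to x>0$, then $p\ln W_n^0\to\int_0^xm_0$. If $x$ is large enough in terms of $z$, then $p\ln W_n$ has the same limit.
\end{lemma}

\begin{proof}
We have $Q^0(n,l)=(1-q^n-npq^{n-1})^l$. By Stirling's formula,
\begin{equation}\label{eq:intm0}
p\ln W_n^0\to z\left[1-(1+x)e^{-x}\right]-x\ln(zx)+\frac{x^2}{2}=\int_0^xm_0.
\end{equation}
The ratio $W_n/W_n^0$ is the probability of being strict in the following model. Each $A\subset U$ with $|A|\geq2$ is the neighborhood of an independent Poisson number of vertices of $C$, with mean $(z/p)p^{|A|}q^{n-|A|}$.

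Take $x>2z$. With probability tending to one, $|C|\leq2z/p<n$. If the graph is then not strict, some set of $i\leq2z/p$ vertices of $U$ contains the neighborhoods of at least $i\geq1$ vertices of $C$. For a given set, the number of such neighborhoods is Poisson with mean at most $zpi^2q^{n-i}/2$. The probability that such a set exists is therefore at most
\[
\sum_{1\leq i\leq2z/p}\frac{n^i}{i!^2}\left(\frac{zpi^2q^{n-i}}{2}\right)^i\leq\sum_{i\geq1}\left(\frac{e^2}{2}zxe^{2z-x}+o(1)\right)^i.
\]
This is below $1/2$ when $x$ is large, so $W_n/W_n^0$ stays bounded away from zero.
\end{proof}

For $\lambda\geq0$, write $\theta=\lambda/2$ and $w=w(\lambda)=\theta/\sinh\theta$, a strictly decreasing function. Set
\[
x_\pm=we^{\pm\theta},\qquad\zeta(\lambda)=x_+e^{x_-}.
\]
Then $x_-\leq1\leq x_+$, and direct computation gives, for $\lambda>0$,
\begin{equation}\label{eq:conj}
\begin{gathered}
x_+-x_-=\lambda,\qquad \zeta x_\pm e^{-x_\pm}=w^2,\\
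\int_{x_-}^{x_+}(\zeta xe^{-x}-1)\,dx=0,\qquad\frac{d\ln\zeta}{d\lambda}=\frac{1-w^2}{\lambda}>0.
\end{gathered}
\end{equation}
Define $\eta(0)=0$ and
\begin{equation}\label{eq:eta}
\eta(\lambda)=\int_{x_-}^{x_+}\kappa_0(\zeta xe^{-x})\,dx=\lambda-2\lambda\ln w-\frac{\lambda^2}{2}\coth\theta.
\end{equation}
Differentiating the integral and using Eq.~(\ref{eq:conj}), we find
\begin{equation}\label{eq:etaprime}
\eta'(\lambda)=\kappa(w^2).
\end{equation}
Thus $\eta$ is positive for $\lambda>0$, and it is convex, hence superadditive.

The function $m$ is a nonincreasing function of $xe^{-x}$, and $[x_-,x_+]$ is a superlevel set of $xe^{-x}$. So, for any $z$,
\begin{equation}\label{eq:bathtub}
\int_Em\geq\int_{x_-}^{x_+}m\qquad\text{whenever } E\subset[0,\infty) \text{ has measure }\lambda.
\end{equation}
If $E$ is confined to $[0,u]$ with $u<x_+$, the same reasoning shows that the minimum is attained by $[u-\lambda,u]$. In all cases the minimum is attained by an interval.

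\begin{lemma}\label{lem:long}
(a) Uniformly for bounded $pj$, both $p\ln t_j$ and $p\ln h_j$ are at most $\eta(pj)+o(1)$.

(b) For each $\lambda_0>0$ there are integers $j_1,\dots,j_r$, with $r$ and the $j_i$ depending on $p$, such that $pr\to0$, $p\sum_ij_i\to\lambda_0$ and $\liminf p\sum_i\ln t_{j_i}\geq\eta(\lambda_0)$.
\end{lemma}

\begin{proof}
(a) By compactness, it suffices to treat sequences with $pj\to\lambda\geq0$. Choose $z=\zeta(\lambda)$ and $n=\lfloor x_-/p\rfloor$. Keeping one term in Eq.~(\ref{eq:renewal}) gives
\[
t_jW_n\leq zW^0_{n+j},\qquad h_jW_n\leq W^0_{n+j}.
\]
On $[0,x_-]$ we have $zxe^{-x}\leq w^2\leq1$, so $m=m_0$ there. Lemmas~\ref{lem:short}(a) and \ref{lem:W0} then bound both upper limits by $\int_{x_-}^{x_+}m_0=\eta(\lambda)$.

(b) Choose $z=\zeta(\lambda_0)$, and let
\[
\Delta(\lambda)=\eta(\lambda)-\int_{x_-(\lambda)}^{x_+(\lambda)}m.
\]
By Eqs.~(\ref{eq:conj}) and (\ref{eq:etaprime}), $\Delta'(\lambda)=\kappa(w^2)-\kappa(w^2z/\zeta(\lambda))$. This is positive for $0<\lambda<\lambda_0$ and negative for $\lambda>\lambda_0$. Hence $\Delta$ has its unique maximum at $\lambda_0$.

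Outside $[x_-(\lambda_0),x_+(\lambda_0)]$ we have $m=m_0$. For $X$ large and $n=\lfloor X/p\rfloor$, Lemma~\ref{lem:W0} therefore gives $p\ln W_n\to\int_0^Xm+\Delta(\lambda_0)$. Take the intervals of Lemma~\ref{lem:short}(b), and let $\lambda=p\sum_ij_i$. For small $p$, Eqs.~(\ref{eq:path}) and (\ref{eq:bathtub}) give
\[
p\sum_i\ln t_{j_i}\geq\Delta(\lambda_0)+\int_Em-2\varepsilon\geq\eta(\lambda)+\Delta(\lambda_0)-\Delta(\lambda)-2\varepsilon.
\]
In particular, the left side is at least $\eta(\lambda)-2\varepsilon$. It is also at most $\eta(\lambda)+\varepsilon$, by (a), superadditivity and $r\leq r_0$. Hence $\Delta(\lambda_0)-\Delta(\lambda)\leq3\varepsilon$, which forces $\lambda$ to be close to $\lambda_0$ when $\varepsilon$ is small. Let $\varepsilon\to0$ slowly enough as $p\to0$.
\end{proof}

\section{The rate function}\label{sec:rate}

\subsection{A variational formula}

For $d,\lambda,g,f\geq0$, put $u=d+\lambda+g$ and $a=u+f/2$. Define
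\begin{equation}\label{eq:F}
\mathcal F(d,\lambda,g,f)=\int_0^dm+\eta(\lambda)+\int_{d+\lambda}^um+\frac12\int_0^f\kappa+(1+2\ln z)a-a^2.
\end{equation}
We have $m(x)\leq x+|\ln z|+\max(0,-\ln x)$ and $\eta'(\lambda)\leq-\ln w^2\leq\lambda$. These bounds give $\mathcal F\leq-a^2/2+O(1+a)$, so $\mathcal F$ attains its maximum.

Consider a term on the right of Eq.~(\ref{eq:sandwich}) with $pn,pk\leq X$. Bound $W_n^H$ by $n+1$ times the largest $h_jW_{n-j}$, and apply Lemmas~\ref{lem:short}(b) and \ref{lem:long}(a). The factor $h_j$ counts as one more interval, $(p(n-j),pn]$. By superadditivity and the remark following Eq.~(\ref{eq:bathtub}), all the intervals can be replaced by a single subinterval of $[0,pn]$ without lowering the bound. Together with Lemma~\ref{lem:R}, this gives, uniformly,
\begin{equation}\label{eq:term}
p\ln\left(W_n^HR_kB_{n,k}\right)\leq\max_{d+\lambda+g=pn}\mathcal F(d,\lambda,g,2pk)+o(1).
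\end{equation}
When $X$ is large, the graphs with $N>X/p$ contribute at most $1$ to $\Xi$, since $P\leq1$. Therefore
\begin{equation}\label{eq:upper}
\limsup p\ln\Xi(z)\leq\max\mathcal F.
\end{equation}

In the other direction, Eq.~(\ref{eq:renewal}) gives $W_{n+j_1+\dots+j_r}\geq W_n\prod_i(t_{j_i}/z)$. Keep one term on the left of Eq.~(\ref{eq:sandwich}), and use Lemmas~\ref{lem:R}, \ref{lem:short}(a) and \ref{lem:long}(b). We obtain
\begin{equation}\label{eq:lower}
\liminf p\ln\Xi(z)\geq\mathcal F(d,\lambda,0,f)\qquad(d>0,\ \lambda\geq0,\ 0<f\leq1),
\end{equation}
where the case $f=1$ follows by continuity.

\subsection{Location of the maximum}

Let $z>e$, and consider a global maximizer of $\mathcal F$. If $\lambda=0$, only $d+g$ matters, and we take $g=0$. Since $m$ and $\kappa$ tend to infinity at $0$, both $d$ and $f$ are positive. With $\mu=2a-1-2\ln z$, the first-order conditions are
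\begin{align}
\kappa(f)&=\mu,\label{eq:k1}\\
m(d)-m(d+\lambda)+m(u)&=\mu,\label{eq:k2}\\
m(u)&\leq\mu,&&\text{with equality if }g>0,\label{eq:k3}\\
\eta'(\lambda)&=m(d)&&\text{if }\lambda>0.\label{eq:k4}
\end{align}

We first exclude $f\geq1$. In that case $\mu=0$, so $a=\ln z+1/2$, $m(u)=0$ and $m(d)=m(d+\lambda)$. Let $d_0<1$ be the first zero of $m$. Then $m$ decreases strictly on $(0,d_0]$ and vanishes on $[d_0,u]$. If $\lambda>0$, this forces $m(d)=0$, which contradicts Eq.~(\ref{eq:k4}). If $\lambda=0$, compare with the point $(d_0,\ln z-d_0,0,1)$. It has the same $a$ and the same integrals in Eq.~(\ref{eq:F}), and it gains $\eta(\ln z-d_0)>0$. This is again a contradiction.

Hence $f<1$, and Eq.~(\ref{eq:k1}) reduces to $\sqrt f=ze^{-u}$. In particular $u>\ln z>1$, so
\[
m(u)=\kappa(u\sqrt f)<\kappa(f)=\mu.
\]
Eq.~(\ref{eq:k3}) now gives $g=0$, and Eq.~(\ref{eq:k2}) gives $\lambda>0$ and $m(d)=\mu$. By Eq.~(\ref{eq:k4}), $\kappa$ takes the same positive value at $w^2$, $zde^{-d}$ and $f$, so these three numbers are equal. We conclude that
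\begin{equation}\label{eq:opt}
\lambda=2\theta,\qquad f=w^2,\qquad d=we^{-2\theta},\qquad z=we^{2\theta+d}.
\end{equation}
The last relation is that of Eq.~(\ref{eq:param}). It determines $\theta$ uniquely, because
\[
\frac{{\rm d}\ln z}{{\rm d}\theta}=2(1-d)-(1+d)\left(\coth\theta-\frac1\theta\right)>0\qquad(\theta>0).
\]
Here we used $(1-d)/(1+d)\geq\tanh\theta>\coth\theta-1/\theta$. Thus $z$ increases from $e$ to $\infty$ with $\theta$.

The maximizer is therefore unique, and it is covered by Eq.~(\ref{eq:lower}). So $L(z)=\lim p\ln\Xi(z)$ exists and equals $\max\mathcal F$. At the maximizer, $m=m_0$ on $[0,d]$, and
\begin{equation}\label{eq:pieces}
\begin{aligned}
\int_0^dm&=z-we^\lambda-w^2-2d\ln w-d^2/2,\\
\frac12\int_0^f\kappa&=w^4/4-w^2\ln w,\\
(1+2\ln z)a-a^2&=(1+2\ln w)a+u^2-w^4/4.
\end{aligned}
\end{equation}
When these are added to Eq.~(\ref{eq:eta}), the logarithms cancel:
\begin{equation}\label{eq:L}
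L=\left[z-we^\lambda+d+2\lambda\right]+\left[\frac{d^2-w^2}{2}+2d\lambda+\lambda^2-\frac{\lambda^2}{2}\coth\theta\right]=\gamma+\sigma.
\end{equation}
The two brackets are the functions $\gamma$ and $\sigma$ of Eq.~(\ref{eq:param}).

Since $\mathcal F$ is stationary in $d$, $\lambda$ and $f$, we also have
\begin{equation}\label{eq:Lprime}
\frac{{\rm d}L}{{\rm d}\ln z}=\int_0^d(zxe^{-x}-1)\,{\rm d}x+2a=z\left[1-(1+d)e^{-d}\right]+d+4\theta+w^2=\gamma.
\end{equation}
As a limit of convex functions, $L$ is convex in $\ln z$, so $\gamma$ is nondecreasing in $\theta$. It is analytic, equals $e$ at $\theta=0$, and is at least $4\theta$. It is therefore an increasing bijection onto $[e,\infty)$.

For $z\leq e$, let $d\leq1$ solve $d=ze^{-d}$. Eq.~(\ref{eq:pieces}) holds at the point $(d,0,0,d^2)$ with $w$ replaced by $d$, and gives $\mathcal F=z$. Since $\Xi(z)\leq e^{z/p}$, Eq.~(\ref{eq:lower}) shows that $L(z)=z$ in this range.

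\subsection{Return to graphs of fixed size}

{\it Proof of (i).} Given $\gamma>0$, take $z=\gamma$ if $\gamma\leq e$, and take $z$ from Eq.~(\ref{eq:param}) otherwise. By Eq.~(\ref{eq:L}), the function $I$ claimed in the theorem satisfies
\begin{equation}\label{eq:legendre}
\gamma I(\gamma)=\gamma\ln(z/\gamma)+\gamma-L(z).
\end{equation}
Let $p=\gamma/N$. The bound $P(N,p)\leq N!\,(p/z)^N\Xi(z)$ gives $\limsup p\ln P(N,p)\leq-\gamma I(\gamma)$.

For the converse, take $\gamma'<\gamma$ with $\gamma'\neq e$. Apply Eq.~(\ref{eq:tilt}) to $\Xi$ at the corresponding $z'$. By Eq.~(\ref{eq:Lprime}), or by $L(z')=z'$ if $\gamma'<e$, we get sizes $N'$ with $pN'\to\gamma'$ and $p\ln P(N',p)\to-\gamma'I(\gamma')$. Adding isolated vertices keeps a graph unfrustrated, so
\[
P(N,p)\geq q^{N(N-N')}P(N',p).
\]
Letting $\gamma'\uparrow\gamma$ gives the matching lower bound. Finally, for $\gamma>e$, Eqs.~(\ref{eq:Lprime}) and (\ref{eq:legendre}) give
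\begin{equation}\label{eq:Iprime}
(\gamma I)'=\ln(z/\gamma)>0,
\end{equation}
so $I$ is positive there.

\medskip
{\it Proof of (ii).} As $\theta\to0$, we have $\gamma=e+\frac{5e}{3}\theta^2+O(\theta^3)$ and $z-\gamma\sim2\theta^3$. Integrating Eq.~(\ref{eq:Iprime}) gives $\gamma I\sim\frac43\theta^5$, which is the stated equivalent. As $\theta\to\infty$, Eq.~(\ref{eq:Lprime}) gives $\gamma=4\theta+o(1)$. Also $\ln z=\theta+\ln(2\theta)+o(1)$ and $\sigma=2\theta^2+o(1)$. Hence $I=\theta/2-\ln2+o(1)$.

\medskip
{\it Proof of (iii).} By Lemma~\ref{lem:split}, the term $(n,k)$ of Eq.~(\ref{eq:sandwich}) counts only graphs with $\alpha=n+k$. The unique maximizer of $\mathcal F$ has $a=\gamma\rho$. By Eq.~(\ref{eq:term}), the unfrustrated graphs of size $N=\gamma/p$ with $|\alpha/N-\rho|\geq\varepsilon$ contribute at most $e^{(L-\delta)/p}$ to $\Xi(z)$, for some $\delta>0$. By (i), all the unfrustrated graphs of this size together contribute $e^{(L+o(1))/p}$. The ratio tends to zero.

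\medskip
{\it Proof of (iv).} Let $K(N,M)$ be the number of unfrustrated labelled graphs with $N$ vertices and $M$ edges, and set $Z_N(\gamma)=\sum_MK(N,M)(\gamma/N)^M$. Then $P(N,p)=q^{N(N-1)/2}Z_N(Np/q)$. Since $Z_N$ is increasing and $I$ is continuous, (i) gives
\[
N^{-1}\ln Z_N(\gamma)\to\gamma/2-I(\gamma).
\]
The limit is convex in $\ln\gamma$. For $\gamma>e$, its derivative in $\ln\gamma$ is $\gamma/2-\sigma/\gamma=c/2$, by Eqs.~(\ref{eq:rate}) and (\ref{eq:Iprime}). Thus $c$ is nondecreasing in $\theta$. It is analytic, starts at $e$, and is asymptotic to $3\theta$, so it is an increasing bijection onto $[e,\infty)$.

When $2M/N\to c$, keeping one term of $Z_N$ gives
\begin{equation}\label{eq:K}
N^{-1}\ln\left[K(N,M)N^{-M}\right]\leq\gamma/2-I(\gamma)-(c/2)\ln\gamma+o(1).
\end{equation}
For each $c'>c$, Eq.~(\ref{eq:tilt}), with $1/N$ in place of $p$, provides $M'\sim c'N/2$ for which the corresponding bound is attained. Deleting an edge outside a maximum matching keeps a graph unfrustrated, so
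\[
\binom N2K(N,M)\geq(M+1-N/2)\,K(N,M+1).
\]
Hence $K(N,M)N^{-M}$ is nonincreasing for $M\geq N$. Letting $c'\downarrow c$ shows that Eq.~(\ref{eq:K}) is an equality. Dividing by the total number of graphs, $N^M\exp[Nc(1-\ln c)/2+o(N)]$, completes the proof of the theorem.

\section{Conclusion}

We have found the exponential rate at which unfrustrated Erd\H{o}s-R\'enyi graphs become rare. The transition occurs at $\gamma=e$, as anticipated in Ref.~\cite{Rivoire04}, but the rate is not the one given by Eq.~(\ref{eq:zhou}). Beyond $e$, the maximum of the variational problem includes a long step, of length $\lambda$ of order $(\gamma-e)^{1/2}$ near the threshold. The rate is of order $\lambda^5$ there, which gives the exponent $5/2$.

This does not affect the results of Ref.~\cite{Rivoire04} for regular graphs. A plausible reason for the difference is that Eq.~(\ref{eq:zhou}) averages over typical local environments, whereas a rare Erd\H{o}s-R\'enyi graph can alter them. Ref.~\cite{Rivoire05} takes this freedom into account for the ground state energy. Our proof uses the independence of the edges throughout, and the corresponding question for prescribed irregular degrees is left open. So are the subexponential factors, in particular at $\gamma=e$.

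\appendix

\section{Appendix: Graphs with a unique perfect matching}

We prove Lemma~\ref{lem:R}. The description of $\mathcal R$ by leaf removal is known \cite{LevitMandrescu16}. The inclusion-exclusion follows Robinson's count of acyclic digraphs \cite{Robinson73}, and Eq.~(\ref{eq:GF}) is in essence the acyclic case of the 2-{\sc sat} formula of Ref.~\cite{Dovgal21}.

A nonempty graph of $\mathcal R$ has a leaf. Otherwise every vertex of an independent half has an edge outside the perfect matching. Following such edges and matching edges in turn then produces an alternating cycle, and so a second perfect matching. The components of a graph of $\mathcal R$ are in $\mathcal R$. Moreover, a graph with a leaf is in $\mathcal R$ if and only if it is so after deleting the leaf and its neighbor.

For $G\in\mathcal R$ on $2k$ vertices, sum $(-1)^{|S|}$ over the sets $S$ of pairwise nonadjacent leaves. An isolated edge contributes a factor $1-2$, and any other leaf a factor $1-1$. The sum is thus $(-1)^k$ if $G$ consists of $k$ disjoint edges, and zero otherwise. Taking expectations, with $j=|S|$, gives
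\[
\sum_j(-1)^j\frac{(2k)!}{j!\,(2k-2j)!}\,p^jq^{\binom j2+j(2k-j-1)}\,Y_{k-j}=(-1)^k\frac{(2k)!}{2^kk!}\,p^kq^{2k(k-1)}.
\]
With $\phi_q(t)=\sum_jq^{\binom j2}(-t)^j/j!$, this is the power series identity
\begin{equation}\label{eq:GF}
\sum_kR_k(ey)^k=\frac{\phi_{q^2}(y/2p)}{\phi_q(y/p)}.
\end{equation}

Let $\psi(t)=\phi_q(qt)/\phi_q(t)$. Since $\phi_q'(t)=-\phi_q(qt)$, we have $1/\phi_q(t)=\exp\int_0^t\psi$ and $\psi(t)=\exp\int_{qt}^t\psi$. Writing $\psi(y/p)=\sum_n\psi_ny^n$, the last equation becomes
\[
\sum_n\psi_ny^n=\exp\left(\sum_n\frac{1-q^{n+1}}{(n+1)p}\,\psi_ny^{n+1}\right).
\]
The fractions lie in $[0,1]$ and tend to $1$. If they are replaced by $1$, the solution is $T(y)/y$. By induction, each $\psi_n$ is nonnegative, is at most the corresponding coefficient of $T(y)/y$, and converges to it. So the series of $1/\phi_q(y/p)$ converges for $0\leq y\leq1/e$. Uniformly in $y=se^{-s}$ with $0\leq s\leq1$, we get
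\[
-p\ln\phi_q(y/p)\to\int_0^y\frac{T(v)}{v}\,dv=s-\frac{s^2}{2}.
\]
Apply the same result with $1-q^2=p(2-p)$ in place of $p$ to the numerator of Eq.~(\ref{eq:GF}), which is an entire function. This gives
\begin{equation}\label{eq:RGF}
p\ln\sum_kR_ke^{-k\kappa(s)}\to\frac12\left(s-\frac{s^2}{2}\right)\qquad(0<s\leq1).
\end{equation}

If $2pk\to f$, keeping one term shows that $\limsup p\ln R_k\leq\frac12[s-s^2/2+f\kappa(s)]$. Take $s=\min(f,1)$, or let $s\to0$ if $f=0$. The right side becomes $\frac12\int_0^f\kappa$, and uniformity follows by compactness. For $0<f<1$, the limit in Eq.~(\ref{eq:RGF}) is differentiable in $t=-\kappa(s)$ at $s=f$, with derivative $f/2$. Eq.~(\ref{eq:tilt}) then gives the second statement of Lemma~\ref{lem:R}.

\begin{thebibliography}{99}

\bibitem{Rivoire04} O.~Rivoire. Properties of atypical graphs from negative complexities. {\it J. Stat. Phys.}, 117:453, 2004. arXiv:cond-mat/0312501.

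\bibitem{Zhou03} H.~Zhou. Vertex cover problem studied by cavity method: Analytics and population dynamics. {\it Eur. Phys. J. B}, 32:265, 2003. arXiv:cond-mat/0302289.

\bibitem{ErdosRenyi60} P.~Erd\H{o}s and A.~R\'enyi. On the evolution of random graphs. {\it Publ. Math. Inst. Hungar. Acad. Sci.}, 5:17, 1960.

\bibitem{Deming79} R.~W. Deming. Independence numbers of graphs: an extension of the Koenig-Egervary theorem. {\it Discrete Math.}, 27:23, 1979.

\bibitem{Sterboul79} F.~Sterboul. A characterization of the graphs in which the transversal number equals the matching number. {\it J. Combin. Theory Ser. B}, 27:228, 1979.

\bibitem{KarpSipser81} R.~M. Karp and M.~Sipser. Maximum matchings in sparse random graphs. In {\it Proc. 22nd IEEE Symposium on Foundations of Computer Science}, page 364, 1981.

\bibitem{AronsonFrieze98} J.~Aronson, A.~Frieze, and B.~G. Pittel. Maximum matchings in sparse random graphs: Karp-Sipser revisited. {\it Random Structures Algorithms}, 12:111, 1998.

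\bibitem{BauerGolinelli01} M.~Bauer and O.~Golinelli. Core percolation in random graphs: a critical phenomena analysis. {\it Eur. Phys. J. B}, 24:339, 2001.

\bibitem{WeigtHartmann00} M.~Weigt and A.~K. Hartmann. Number of guards needed by a museum: a phase transition in vertex covering of random graphs. {\it Phys. Rev. Lett.}, 84:6118, 2000.

\bibitem{TakabeHukushima13} S.~Takabe and K.~Hukushima. Typical behavior of the linear programming method for combinatorial optimization problems: From a statistical-mechanical perspective. arXiv:1309.6925.

\bibitem{Rivoire05} O.~Rivoire. The cavity method for large deviations. arXiv:cond-mat/0506164.

\bibitem{TakabeHartmann18} S.~Takabe, K.~Hukushima, and A.~K. Hartmann. Large-deviation properties of linear-programming computational hardness of the vertex cover problem. arXiv:1802.02350.

\bibitem{Kamcev19} N.~Kam\v{c}ev, M.~Krivelevich, N.~Morrison, and B.~Sudakov. The K\H{o}nig graph process. arXiv:1906.04806.

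\bibitem{Dovgal21} S.~Dovgal, \'E.~de Panafieu, and V.~Ravelomanana. Exact enumeration of satisfiable 2-SAT formulae. arXiv:2108.08067.

\bibitem{LovaszPlummer86} L.~Lov\'asz and M.~D. Plummer. {\it Matching Theory}. North-Holland, 1986.

\bibitem{LevitMandrescu16} V.~E. Levit and E.~Mandrescu. Computing unique maximum matchings in $O(m)$ time for K\"onig-Egerv\'ary graphs and unicyclic graphs. {\it J. Comb. Optim.}, 32:267, 2016.

\bibitem{Robinson73} R.~W. Robinson. Counting labeled acyclic digraphs. In F.~Harary, editor, {\it New Directions in the Theory of Graphs}, page 239. Academic Press, 1973.

\end{thebibliography}

\end{document}
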